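# Optimal Framed Clustering of Weighted Data Is at Least as Hard as 3SUM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Framed clustering finds, among all windows of $M$ consecutive points in a sorted sequence of $N$ points, the one with the best $K$-means clustering. It takes $\mathcal O(KN\log^2N)$ time, which is about quadratic for large $K$, whereas a single window can now be clustered in near-linear time. We show that, for weighted data, removing the factor $K$ would give a near-linear algorithm for 3SUM. More generally, saving a factor $N^\beta$ over $N^{1+\alpha}$ when $K\le N^\alpha$, for any $0<\beta\le\alpha\le1$, solves 3SUM in $\tilde{\mathcal O}(n^{2-\beta})$ time. The same holds for computing the optimal costs for all numbers of clusters up to $K$, on a line or a circle. The reductions are deterministic and use integer positions and weights of $\mathcal O(\log N)$ bits. If 3SUM needs $n^{2-o(1)}$ time, the known algorithms on a line are thus optimal for weighted data up to a factor $N^{o(1)}$. The unit-weight case remains open.

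**Index Terms**—Framed Clustering, Circular Clustering, Weighted $K$-means, Model Selection, 3SUM, Fine-Grained Complexity.

## 1 Introduction

Marks along a genome are often recorded as positions with weights, such as read counts. Their analysis rarely ends with one clustering. To locate a hot spot, one compares windows of the genome. To choose the number of clusters, one compares many values of $K$.

Debnath and Song [1] formulated the first task as *framed clustering*. They solved it in $\mathcal O(KN\log^2N)$ time as the core of their circular clustering algorithm, and their method extends to weights. The second task takes $\mathcal O(KN)$ time by dynamic programming [2], [3]. Grønlund et al. [4, Sec. 2.4] asked whether near-linear time suffices for it.

For one window and one $K$, the factor $K$ has recently been reduced to a logarithm, even with weights [5]. One might expect the same for both tasks above. Their cluster costs satisfy the same quadrangle inequality, and optimal borders move monotonically from frame to frame.

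We show that both tasks contain a three-way search. Our main tool is a geometric sequence of points that we call a *conveyor*. Each time it receives one more cluster, all its borders advance by one point, and the mean of its last cluster moves by a known amount. Only $\mathcal O(q\log q)$ points are needed for $q$ such steps. Two conveyors facing each other compress a few large clusters placed between them. At each step, the optimal borders of those clusters answer a new 3SUM query.

For data with integer positions and weights of $\mathcal O(\log N)$ bits, we prove three things:

- Finding the cost of the best frame is 3SUM-hard, with a bound that matches $KN$ for every polynomial growth rate of $K$.
- The same holds for listing the optimal costs for $1,\dots,K$ clusters, on a line or a circle. The weighted form of the question in [4] thus has a negative answer, unless 3SUM and $(\min,+)$-convolution both have near-linear algorithms.
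- The reductions also work from detecting arithmetic progressions of any fixed length with a difference in a given set. 3SUM is the shortest case.

Section 2 reviews earlier work. Section 3 gives the construction, its correctness, and its runtime. Section 4 derives the lower bounds. Section 5 discusses their scope, and Section 6 concludes.

## 2 Related Work

Wu [2] computes optimal weighted clusterings of sorted data for all $k\le K$ in $\mathcal O(KN)$ time. Song and Zhong [3] give an efficient implementation for genomic data.

Faster algorithms for a single $K$ charge a penalty per cluster and search for the right penalty. This approach is due to Aggarwal, Schieber, and Tokuyama [6] and was improved by Schieber [7]. Chi and Lian [5] reached $\mathcal O(N\log N)$ time. Repeating such an algorithm for each frame, or for each $k$, takes at least quadratic time in the worst case.

Exact $K$-means is NP-hard in the plane [8] and W[1]-hard in three dimensions [9]. Those results do not apply to univariate data. Fine-grained hardness is known for other one-dimensional dynamic programs [10], and 3SUM [11] and $(\min,+)$-convolution [12] are standard sources for such results. We know of no published reduction of this kind to framed clustering.

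Three of our ingredients have precedents. We use penalties as in [6]. Pinning a center by a heavy point is a common device in hardness proofs for clustering. Finally, the optimal quantizers of an exponential density obey a recursion in the number of cells [13], and the conveyor is a discrete relative of that self-similarity.

## 3 Methods

We reduce a search for arithmetic progressions to clustering. We describe the construction with real numbers, prove it correct, and then show how to compute it with short integers.

### 3.1 Notation

A data set $X$ consists of points $x_1\le\dots\le x_N$ with weights $w_i>0$. A *clustering* cuts it into runs of consecutive points. For a run $C$ and any reference point $o$,

$$ssq(C)=\min_c\sum_{i\in C}w_i(x_i-c)^2=\sum_{i\in C}w_i(x_i-o)^2-\frac{\big(\sum_{i\in C}w_i(x_i-o)\big)^2}{\sum_{i\in C}w_i}.\tag{1}$$

The SSQ of a clustering is the sum of (1) over its runs, and $\mathrm{OPT}_k(X)$ is the least SSQ with at most $k$ clusters. The *$\lambda$-cost* of a clustering is its SSQ plus $\lambda$ times its number of clusters. Writing $P_\lambda(X)$ for the least $\lambda$-cost, we have

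$$\mathrm{OPT}_k(X)\ge P_\lambda(X)-\lambda k\qquad(\lambda\ge0).\tag{2}$$

Cutting a run into parts with weights $W_1,W_2$ and means $m_1,m_2$ lowers its SSQ by $W_1W_2(m_1-m_2)^2/(W_1+W_2)$. This gives the following rule.

**Cut rule.** If two neighboring points of weight at least 1 share a cluster and lie at distance $d$, a cut between them lowers the $\lambda$-cost by at least $d^2/2-\lambda$.

A *frame* is a run of $M$ points. Frame $f$ omits the first $f$ points of $X$. We study four problems.

- **BEST-FRAME:** the minimum of $\mathrm{OPT}_K$ over all frames.
- **ALL-FRAMES:** $\mathrm{OPT}_K$ of every frame.
- **ALL-PREFIXES:** $\mathrm{OPT}_K$ of every prefix of $X$.
- **ALL-K:** $\mathrm{OPT}_1(X),\dots,\mathrm{OPT}_K(X)$. On a circle, as in [1], each value is minimized over the places where the circle is cut and unrolled.

For integer input, we require the answers only within additive error 1. Our reductions run on a word RAM. If a clustering algorithm uses a stronger model, our conclusions hold in that model.

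An instance of the *progression problem* has the following parts, where $r\ge2$ and $V$ is a positive integer:

- a set $A=\{a_0<\dots<a_{q-1}\}$ of $q\ge10$ integers in $[-V,V]$;
- nonempty sets $S_1,\dots,S_r$ of integers in $[-V,V]$, with $n$ elements in total;
- costs $\varphi_s:S_s\to\{0,1/V,\dots,1\}$.

The task is to compute, for each $a\in A$,

$$\Phi(a)=\min_{y_s\in S_s}\Psi(a,y),\qquad \Psi(a,y)=\sum_{s=1}^{r-1}(y_s-y_{s+1}-a)^2+\sum_{s=1}^r\varphi_s(y_s).\tag{3}$$

Each $\Phi(a)$ is a multiple of $1/V$.

Put $\nu=n+q+V$. Let $\varepsilon=\nu^{-C}$ for a sufficiently large absolute integer constant $C$, and let $\zeta=\varepsilon^2/(10V)$. The notation $\mathcal O^*(\cdot)$ hides a factor $\nu^{\mathcal O(1)}$ whose exponent does not depend on $C$. The notation $\tilde{\mathcal O}(\cdot)$ hides polylogarithmic factors.

### 3.2 The construction

**Step 1. The conveyor.** Set

$$\rho=1-\frac1q,\qquad J=\lceil6q\ln q\rceil,\qquad I=J+q,\qquad \lambda_t=\frac{\rho^{2t}}{4q^2}\quad(0\le t<q).$$

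Note that $\rho^{2t}\ge e^{-2}>1/8$ for these $t$. Let $p_i=-\rho^i$ for $i\ge1$, each of weight 1, and define the tail sums

$$Z(b)=\sum_{i>b}\rho^i=q\rho^{b+1},\qquad Q(b)=\sum_{i>b}\rho^{2i}\le q\rho^{2b+2}.$$

The conveyor $Y\subset[-1,0]$ consists of $p_1,\dots,p_I$, followed by one point of weight $\Omega$ at $-Z(I)/\Omega$. Lemma 3 selects the integer $\Omega\ge4q$ and an index $b_0\le J$. The points of $Y$ after the first $b_0+t$ have mean

$$c_t=-\frac{Z(b_0+t)}{\Omega+I-b_0-t}\in[-1/4,\,0).\tag{4}$$

**Step 2. The core.** The *heavy* points of the core $X$ are:

- the conveyor $Y$;
- $r+1$ *anchors* of weight 1 at $2,4,\dots,2r+2$;
- the image of $Y$ under the reflection $x\mapsto2r+4-x$.

Its *light* points form zones $0,\dots,r+1$, with zone $s$ near $2s+1$.

Zone 0 senses the mean $c_t$. For $1\le j<q$, it has a point at

$$u_j=1+\frac{c_{j-1}+c_j}{4}\quad\text{of weight}\quad\frac{\varepsilon(a_j-a_{j-1})}{2-u_j}.\tag{5}$$

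Zone $r+1$ is the reflection of zone 0.

The other zones encode the sets. Put $S_0=A$ and $S_{r+1}=-A$, and let $\kappa_s=\max S_s+\min S_{s+1}$ for $0\le s\le r$. Let $d_1=d_r=3$, and let $d_s=4$ for $1<s<r$. Define

$$U_s(y)=d_sy^2-2(\kappa_{s-1}+\kappa_s)y+\varphi_s(y)\qquad(1\le s\le r).$$

If $S_s=\{v_0<\dots<v_h\}$, then for $1\le j\le h$ zone $s$ has a point of weight $\varepsilon(v_j-v_{j-1})$ at

$$2s+1+\varepsilon e_j,\qquad e_j=\frac{U_s(v_j)-U_s(v_{j-1})}{4(v_j-v_{j-1})}.\tag{6}$$

These points are in increasing order. Indeed, consecutive slopes of $d_sy^2$ differ by at least 6, and the slopes of $\varphi_s$ lie in $[-1,1]$.

**Step 3. The feeders.** Lemma 4 provides an integer $K_0$ and baseline costs $B_0,\dots,B_{q-1}$ for the core. Put $g_t=B_t-B_{t+1}$, which we will show to be positive. We add groups of unit-weight points on both sides of the core. Gaps of length 2 separate the groups from one another and from the core.

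- The left feeder has $q-1$ blocks. From left to right, each block has one group of 19 coincident points and then 21 groups of one point.
- The right feeder has blocks $t=0,\dots,q-2$, from left to right. Block $t$ has 20 groups, each a pair of points at distance $\sqrt{g_t/10}$.

Every block has 40 points. The framed instance uses

$$M=|X|+40(q-1),\qquad K=K_0+22(q-1).$$

Advancing the frame by one block drops 22 groups and adds 20. This hands two clusters to the core, one for each conveyor. The SSQ of the new pairs cancels the resulting drop in baseline cost.

### 3.3 The correctness of the construction

Let $D_t(b)$ be the least $\lambda_t$-cost of $p_1,\dots,p_b$, with $D_t(0)=0$. For a parameter $0\le\eta\le1/(4q)$, put

$$H_t(b)=D_t(b)+Q(b)-\eta Z(b)^2.$$

For $\eta=1/\Omega$, this approximates, up to a constant, the best $\lambda_t$-cost of the conveyor when its last cluster starts after $p_b$.

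**Lemma 1** (Shifting by one point per step). *For $b\ge0$ and $0\le t<q$,*

$$D_t(b+t)=t\lambda_t+\rho^{2t}D_0(b),\qquad H_t(b+t)=t\lambda_t+\rho^{2t}H_0(b).$$

*For $b<t$, we have $H_t(b)\ge H_t(t)+\lambda_t$.*

*Proof.* For $i\le t$, half the squared gap after $p_i$ is $\rho^{2i}/(2q^2)\ge2\lambda_t$. By the cut rule, each such $p_i$ is a singleton in every $\lambda_t$-optimal clustering of a prefix containing it.

The points $p_{t+1},\dots,p_{t+b}$ are $p_1,\dots,p_b$ scaled by $\rho^t$, and $\lambda_t=\rho^{2t}\lambda_0$. This gives the first identity. The second follows because $Q$ and $Z^2$ also scale by $\rho^{2t}$.

For $b<t$, we have $D_t(b+1)-D_t(b)=\lambda_t$ and $Z(b)^2-Z(b+1)^2\le2q\rho^{2b+2}$. Hence

$$H_t(b)-H_t(b+1)\ge\rho^{2b+2}(1-2q\eta)-\lambda_t\ge\rho^{2t}/2-\lambda_t\ge\lambda_t.\qquad\square$$

**Lemma 2.** *For every $b>J$, there is $b'<b$ with $H_0(b')<H_0(b)$.*

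*Proof.* The term $-\eta Z(b)^2$ is nondecreasing in $b$, so it suffices to lower $D_0+Q$. Let $p_{j+1},\dots,p_b$ be the last cluster of a clustering that attains $D_0(b)$.

If $Q(j)<\lambda_0$, take $b'=j$. This works because $D_0(j)\le D_0(b)-\lambda_0$.

Otherwise $q\rho^{2j+2}\ge1/(4q^2)$, so $\rho^{j+1}\ge q^{-2}$. The mean $c$ of that cluster then satisfies $|c|\ge1/(bq^2)$. Since $be^{-b/q}$ decreases for $b\ge q$,

$$2bq^2\rho^b\le2bq^2e^{-b/q}\le\frac{12\ln q}{q^3}<1.$$

Thus $|c|>2|p_b|$. Removing $p_b$ from its cluster saves at least $(p_b-c)^2>p_b^2=Q(b-1)-Q(b)$. Take $b'=b-1$. $\square$

We next choose $\Omega$ so that the best last border wins by an inverse-polynomial margin.

**Lemma 3** (A stable last cluster). *There are $\Omega=q^{\mathcal O(1)}$, $b_0\le J$, and $\gamma\ge q^{-\mathcal O(1)}$ with the following properties.*

1. *For $0\le t<q$, if a clustering of $Y$ has $\lambda_t$-cost below $P_{\lambda_t}(Y)+\gamma$, its last cluster consists of the points after the first $b_0+t$.*
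2. *For $0\le t<q-1$, we have $c_{t+1}-c_t\ge\gamma$.*

*Proof.* Regard $H_0(0),\dots,H_0(I)$ as linear functions of $\eta$. Their slopes differ pairwise by at least $\sigma=\rho^{2I}$, and $\sigma\ge q^{-\mathcal O(1)}$ because $I=\mathcal O(q\log q)$. Choose an integer $\Omega_0=q^{\mathcal O(1)}$ with

$$\Omega_0\ge\frac{32q^2I(2I+3)^2}{\sigma},\qquad\text{and put}\qquad\mu=\frac{\sigma}{(2I+3)^2\,\Omega_0}.$$

Consider $\eta_j=1/(j\Omega_0)$ for $1\le j\le2I+3$. The lower envelope of the lines has at most $I$ breakpoints. So one of the $I+1$ intervals $[\eta_{j+1},\eta_{j-1}]$ with $j$ even has no breakpoint in its interior.

Let $H_0(b_0)$ be the lowest line on that interval. Both endpoints are at distance at least $\mu/\sigma$ from $\eta_j$. Therefore every other line exceeds $H_0(b_0)$ by at least $\mu$ at $\eta_j$. Set $\Omega=j\Omega_0$ and $\eta=1/\Omega$. Lemma 2 gives $b_0\le J$. To allow for rounding later, we use only the margin $\mu/2$.

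By Lemma 1 and $\mu\le\lambda_0$,

$$H_t(b)\ge H_t(b_0+t)+\mu/16\qquad(0\le b\le I,\ b\ne b_0+t).$$

By (1), the points of $Y$ after the first $b$ have SSQ

$$Q(b)-\frac{Z(b)^2}{\Omega+I-b}+\Big(\frac{Z(I)^2}{\Omega}-Q(I)\Big).$$

Replacing the denominator $\Omega+I-b$ by $\Omega$ lowers this value by an amount between 0 and $q^2I/\Omega_0^2\le\mu/32$. So the best $\lambda_t$-cost with last border $b$ equals $H_t(b)$, plus a term independent of $b$, plus an error in $[0,\mu/32]$. The first property follows for any $\gamma\le\mu/32$.

Finally, (4) gives

$$\frac{|c_{t+1}|}{|c_t|}\le\rho\Big(1+\frac1\Omega\Big)\le1-\frac1{2q},\qquad |c_t|\ge q^{-\mathcal O(1)}.$$

This yields the second property. $\square$

**Lemma 4** (The core evaluates $\Phi$). *There are an integer $K_0=\mathcal O(r+q\log q)$ and numbers $B_t$, defined below without reference to $\Phi$, such that $K_t=K_0+2t$ and $E_t=B_t+\varepsilon^2\Phi(a_t)$ satisfy*

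$$\mathrm{OPT}_{K_t}(X)\le E_t+\zeta,\qquad P_{\lambda_t}(X)\ge E_t+\lambda_tK_t-\zeta\qquad(0\le t<q).\tag{7}$$

*Proof.* Fix $t$, and let $X^\circ$ be the set of heavy points.

*Shape of an optimum.* The light points have total weight $\mathcal O^*(\varepsilon)$. By the cut rule, the anchors are singletons in a $\lambda_t$-optimal clustering of $X^\circ$. Adding each zone to an adjacent anchor shows that

$$P_{\lambda_t}(X)\le P_{\lambda_t}(X^\circ)+\mathcal O^*(\varepsilon).$$

Take a $\lambda_t$-optimal clustering of $X$ and delete its light points. The result is within $\mathcal O^*(\varepsilon)$ of optimal for $X^\circ$. For large $C$, this has three consequences.

- No cluster was entirely light, since deleting it would save at least $\lambda_t$.
- No cluster contains heavy points on both sides of a zone, by the cut rule applied to $X^\circ$.
- Lemma 3 applies to both conveyors.

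Each zone is therefore divided between the two clusters that flank it.

The clusters flanking zone 0 have means within $\mathcal O^*(\varepsilon)$ of $c_t$ and 2. By (5) and Lemma 3,

$$u_j\le1+\frac{c_t}2-\frac\gamma4\quad(j\le t),\qquad u_j\ge1+\frac{c_t}2+\frac\gamma4\quad(j>t).$$

Thus exactly the points with $j\le t$ go left. Otherwise a point next to the border would be strictly nearer to the other mean, and moving it would lower the cost. Zone $r+1$ is symmetric.

Only two kinds of choice remain. One is the clustering of the outer $b_0+t$ points of each conveyor. The other is the division of zones $1,\dots,r$. If the first $j$ points of zone $s$ go left, record this as $y_s=v_j\in S_s$. Put $y_0=a_t$ and $y_{r+1}=-a_t$.

*Cost of the middle clusters.* By (5) and (6), the cluster of the anchor at $2s+2$ has first moment

$$\varepsilon(y_s+y_{s+1}-\kappa_s)+\mathcal O^*(\varepsilon^2)$$

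about that anchor. Its weight is $1+\mathcal O^*(\varepsilon)$.

For $1\le s\le r$, moving point $j$ of zone $s$ from its right anchor to its left anchor changes its weighted squared distance by

$$\varepsilon(v_j-v_{j-1})\big[(1+\varepsilon e_j)^2-(1-\varepsilon e_j)^2\big]=\varepsilon^2\big[U_s(v_j)-U_s(v_{j-1})\big].$$

These changes telescope. Apply (1) to each anchor cluster, with its anchor as reference point. Up to a term independent of $y_1,\dots,y_r$ and an error $\mathcal O^*(\varepsilon^3)$, their total SSQ is $\varepsilon^2$ times

$$\sum_{s=1}^rU_s(y_s)-\sum_{s=0}^r(y_s+y_{s+1}-\kappa_s)^2=\Psi(a_t,y)-(r+1)a_t^2+2(\kappa_0-\kappa_r)a_t-\sum_{s=0}^r\kappa_s^2.\tag{8}$$

The identity follows by expanding the squares.

The inner cluster of each conveyor, together with its light points, is determined by $t$. Hence the $r+3$ middle clusters have SSQ

$$R_t+\varepsilon^2\Psi(a_t,y)+\mathcal O^*(\varepsilon^3),$$

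where $R_t$ is the sum of the following terms:

- the SSQ of the two inner conveyor clusters;
- the weighted squared distances from the remaining points of zones 0 and $r+1$ to their anchors;
- the weighted squared distances from all points of zones $1,\dots,r$ to their right anchors, minus $\varepsilon^2\sum_{s=1}^rU_s(\min S_s)$;
- $\varepsilon^2$ times the last three terms of (8).

*Cost of the outer points.* The outer points of each conveyor have $\lambda_t$-cost at least $D_t(b_0+t)$. Fix a clustering of $p_1,\dots,p_{b_0}$ whose $\lambda_0$-cost is within $\varepsilon^3$ of $D_0(b_0)$. Let it have $k_0\le J$ clusters and SSQ $G$.

By Lemma 1, $t$ singletons followed by a scaled copy of this clustering come within $\varepsilon^3$ of $D_t(b_0+t)$. They form $k_0+t$ clusters of total SSQ $\rho^{2t}G$. Set

$$K_0=2k_0+r+3,\qquad B_t=R_t+2\rho^{2t}G.$$

Using these outer clusterings and a minimizer of (3) gives the first inequality in (7). The shape of an optimum gives the second. All errors are $\mathcal O^*(\varepsilon^3)$ and hence at most $\zeta$. This remains true if each $B_t$ is replaced by an approximation within $\varepsilon^3$. $\square$

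**Theorem 1** (Frames evaluate $\Phi$). *For $0\le t<q$, the optimal $K$-clustering cost of frame $40t$ is within $\zeta$ of $B_0+\varepsilon^2\Phi(a_t)$. The minimum over all frames is within $\zeta$ of $B_0+\varepsilon^2\min_{a\in A}\Phi(a)$.*

*Proof.* Combining (2) and (7) at $t$ and $t+1$ gives

$$2\lambda_{t+1}-2\zeta\le E_t-E_{t+1}\le2\lambda_t+2\zeta.$$

Since $E_t-B_t=\mathcal O^*(\varepsilon^2)$ and $\rho^2\ge0.81$, we obtain

$$1.6\lambda_t\le g_t\le2.1\lambda_t.$$

A pair in right block $t$ has SSQ $g_t/20<\lambda_0/8$, which is below all $q$ penalties. Splitting a feeder group therefore never lowers a $\lambda_t$-cost. By the cut rule, a $\lambda_t$-optimal clustering of any frame cuts every gap between groups and both gaps beside the core.

Every frame contains the whole core. Write its number as $40t+u$ with $0\le u<40$, where $u=0$ if $t=q-1$. The frame meets $K-K_t-\Delta(u)$ feeder groups, where

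$$\Delta(u)=\max(0,u-18)-\lceil u/2\rceil.$$

Within the frame, these groups have total SSQ $B_0-B_t+\lfloor u/2\rfloor g_t/20$. The last term is read as zero when $u=0$. By (2) and (7), the optimal $K$-clustering cost of the frame is at least

$$B_0+\varepsilon^2\Phi(a_t)-\zeta+\Big(\lfloor u/2\rfloor\frac{g_t}{20}-\lambda_t\Delta(u)\Big).\tag{9}$$

The term in parentheses is nonnegative. For $u\le37$, we have $\Delta(u)\le0$. For $u\in\{38,39\}$, the term equals $0.95g_t-\lambda_t>0$.

For $u=0$, give each group one cluster and give the core the remaining $K_t$ clusters. By (7), this costs at most $B_0+\varepsilon^2\Phi(a_t)+\zeta$. Together with (9), this proves both claims. $\square$

### 3.4 The asymptotic runtime of the reduction

**Theorem 2.** *Fix one of the four clustering problems, with ALL-K on either a line or a circle. In deterministic $(n+q)\log^{\mathcal O(1)}\nu$ time, a progression instance can be converted to an instance of that problem with*

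$$N=\mathcal O(n+q\log q),\qquad K=\mathcal O(r+q\log q),$$

*and integer positions and weights of magnitude $\nu^{\mathcal O(1)}$. Within the same time bound, an answer with additive error at most 1 yields $\min_a\Phi(a)$ for BEST-FRAME, and every $\Phi(a)$ for the other problems.*

*Proof.* *Choice of instance.* For BEST-FRAME and ALL-FRAMES, use Theorem 1.

For ALL-K, use the core with $K=K_{q-1}$. By (2) and (7), $\mathrm{OPT}_{K_t}(X)$ is within $\zeta$ of $E_t$. For the circle, close the core with a gap of polynomial length $d$ such that $d^2/2>\mathrm{OPT}_1(X)$. No optimal cluster spans that gap, so the optimal costs are unchanged.

For ALL-PREFIXES, keep $K=K_{q-1}$ and append $2(q-1)$ unit-weight points to the core, with gaps of length 2. Consider the prefix containing $2(q-1-t)$ of them. Making these points singletons gives cost at most $E_t+\zeta$. The cut rule, (2), and (7) give the lower bound $E_t-\zeta$.

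*Computing the parameters.* Let $\xi=\varepsilon^4$, and use fixed-point arithmetic with $\mathcal O(\log\nu)$ bits. Using prefix sums, evaluate the SSQ of any run $p_{i+1},\dots,p_j$ within $\xi$, and add $2\xi(j-i)^2$.

The exact costs satisfy the quadrangle inequality [2]. The added term gives slack $4\xi$ in each adjacent instance of that inequality, so the modified costs satisfy it too. For such costs, Wilber's algorithm [14] finds the optimal penalized costs of all prefixes, with back pointers, in $\mathcal O(I)$ operations.

The modification changes the cost of any clustering by at most $3\xi I^2$. We thus obtain every $D_0(b)$, and the clustering needed in Lemma 4, within $\varepsilon^3$.

The lower envelope in Lemma 3 takes $\mathcal O(I)$ operations because the slopes are sorted. Using approximate lines loses less than half of the margin $\mu$, as that proof allows. Each $B_t$ then takes $\mathcal O(1)$ operations from prefix sums.

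*Passing to integers.* Approximate every position and weight within $\xi$ by a multiple of $\xi$, keeping coincident points together. This preserves the order of the points and keeps all weights positive. By the first expression in (1), it changes the SSQ of every clustering by $\mathcal O^*(\xi)\le\zeta$.

Multiply all positions and weights by $1/\xi$. Costs are multiplied by $\xi^{-3}$, so an additive error of 1 corresponds to $\xi^3\le\zeta$. The total error is at most $3\zeta<\varepsilon^2/(2V)$. To recover the exact value, undo the scaling, subtract the baseline, divide by $\varepsilon^2$, and round to the nearest multiple of $1/V$. $\square$

## 4 Results

### 4.1 Lower bounds

The progression problem contains the following problems. From here on, $n$ denotes the size of each input set or vector, and all integers have $\mathcal O(\log n)$ bits.

- **3SUM.** Take $r=2$ and $\varphi_s=0$. Then $\min_a\Phi(a)=0$ exactly when $a+y_2=y_1$ has a solution in $A\times S_1\times S_2$.
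- **$r$-progression detection.** For any fixed $r$, the same test decides whether an arithmetic progression with difference in $A$ has its successive terms in $S_r,\dots,S_1$.
- **$(\min,+)$-convolution.** Let $h$ and $h'$ be vectors with entries in $[0,L]$. Take $S_1=\{0,\dots,n-1\}$, $S_2=-S_1$, $A=\{0,\dots,2n-2\}$, and $V=2L+2n$. Put $\varphi_1(i)=h_i/V$ and $\varphi_2(-j)=h'_j/V$. Then $V\Phi(a)=\min_{i+j=a}(h_i+h'_j)$.

**Theorem 3** (Main theorem). *Let $0<\beta\le\alpha\le1$. Suppose that BEST-FRAME, ALL-FRAMES, ALL-PREFIXES, or ALL-K on a line or a circle can be solved in $\tilde{\mathcal O}(N^{1+\alpha-\beta})$ time on all inputs with $K\le N^\alpha$ and with integer positions and weights of $\mathcal O(\log N)$ bits.*

*Then 3SUM, and $r$-progression detection for every fixed $r$, can be solved in $\tilde{\mathcal O}(n^{2-\beta})$ time. For the problems other than BEST-FRAME, so can $(\min,+)$-convolution.*

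*Proof.* For large $n$, set $q=\lfloor n^\alpha/\log^2n\rfloor$. Cover $A$ by $\mathcal O(n/q)$ subsets of $q$ elements, and apply Theorem 2 to each.

Every resulting instance has $n\le N=\mathcal O(n)$ points and $K=\mathcal O(q\log q)\le N^\alpha$ clusters. It is built, solved, and decoded in $\tilde{\mathcal O}(n^{1+\alpha-\beta})$ time. There are $\tilde{\mathcal O}(n^{1-\alpha})$ instances, which gives the bound. $\square$

Taking $\alpha=1$ gives a direct statement about the factor $K$.

**Corollary 1.** *Let $0\le\theta<1$. An $\tilde{\mathcal O}(NK^\theta)$-time algorithm for any of these weighted problems gives an $\tilde{\mathcal O}(n^{1+\theta})$-time algorithm for 3SUM. In particular, a near-linear algorithm for any of them gives a near-linear algorithm for 3SUM.*

### 4.2 Matching upper bounds

On a line, ALL-K and ALL-PREFIXES are the last column and the last row of the table computed in [2] with $\mathcal O(KN)$ arithmetic operations. The framed algorithm of [1] is stated for unit weights. For completeness, we record why its argument also covers weights.

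**Proposition 1** (after [1]). *Weighted ALL-FRAMES takes $\mathcal O(KN\log^2N)$ arithmetic operations.*

*Proof.* Allow empty clusters, and describe a clustering of frame $f$ by a nondecreasing vector of $K+1$ borders from $f$ to $f+M$. By the quadrangle inequality, the coordinatewise minimum and maximum of two such vectors cost no more in total than the originals. Each frame therefore has a least optimal vector, and this vector is nondecreasing in $f$.

Solve the middle frame first and recurse on both sides. Restrict each border to the bracket given by the nearest solved frames. By monotone divide-and-conquer, one layer of the dynamic program costs $\mathcal O(\log N)$ times the total length of its two brackets. At each recursion depth, the brackets of one border have total length $\mathcal O(N)$. There are $K$ layers and $\mathcal O(\log N)$ depths. $\square$

If 3SUM needs $n^{2-o(1)}$ time, these bounds are optimal for weighted data up to a factor $N^{o(1)}$, in every range $K\le N^\alpha$.

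## 5 Discussion

Theorems 2 and 3 are unconditional reductions. They do not depend on 3SUM having exponent exactly 2, since Corollary 1 transfers whatever exponent it has. Optimality of the $KN$ bound also follows from a weaker assumption: for every $\beta>0$, there is a fixed $r$ for which $r$-progression detection has no $\mathcal O(n^{2-\beta})$-time algorithm.

The construction shows why monotone borders do not remove the factor $K$. The $k$-th border of a frame does move right as the frame advances. However, the clusters are renumbered whenever a group leaves on the left. At a fixed place in the data, two borders can therefore approach each other, as those in zones 0 and $r+1$ do. Monotonicity then gives no brackets for the borders between them.

Weights are essential to our proof. They allow the conveyor to control the light points without being disturbed by them. Expanding the weights into repeated points would enlarge the instance by a polynomial factor and lose the bound. We therefore prove nothing for unit weights, which is the setting of [1] and of the question as written in [4]. The reduction also says nothing about circular clustering for a single $K$, where all frames contain the same circular points.

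## 6 Conclusions

A single weighted univariate clustering takes near-linear time, but comparing such clusterings across frames or across numbers of clusters is at least as hard as 3SUM. Any polynomial improvement over $KN$ for these weighted problems yields truly subquadratic algorithms for 3SUM and for detecting progressions of every fixed length. Whether unit weights allow a faster algorithm remains open.
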